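# Optimal Regret For Bandits With Unknown Cool-Down Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bernoulli bandits in which a success makes an arm inactive for an unknown number of rounds, and the agent cannot see which arms are active. Zhu & Liu (2025) proved a logarithmic regret bound for this problem. We determine the optimal coefficient $C$ of $\log T$ on every instance. It is the value of a linear program with at most one constraint per arm. Every consistent policy has regret at least $(C-o(1))\log T$, and our algorithm has regret at most $C\log T+O(\sqrt{\log T})$. The algorithm needs neither the horizon nor a bound on the cool-down durations. Its regret is bounded exactly when $C=0$, which happens, for example, when all $M$ arms have durations at least $2M-2$.

## 1 Introduction

In a stochastic multi-armed bandit, an agent has to pay for the information that identifies good arms. Lai & Robbins (1985) determined this price when every arm is always available. In many applications, such as channel access and coupon redemption, using an option makes it unavailable for some time.

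Several models allow availability to change. In sleeping bandits it is set by the environment (Kleinberg et al., 2010). In blocking bandits each pull blocks the arm for a fixed or random time (Basu et al., 2019; Atsidakou et al., 2021). Basu et al. observed that blocking gives *free exploration* of some inferior arms, and we use this idea throughout. In these models the agent sees which arms are available. Hira et al. (2026) consider hidden Markovian states, with the best single arm as benchmark.

The closest work is Zhu & Liu (2025). They introduced the present model, in which only successes start a cool-down and availability is hidden. Their main result (Theorem 4) bounds the regret of a Thompson Sampling algorithm by $O(\log T)$, given an upper bound $D$ on the durations. To our knowledge, it is the best previous guarantee, and no lower bound accounts for learning the durations.

Our approach follows the view of Graves & Lai (1997) that optimal regret is the cheapest cost of excluding confusing alternatives. Boone & Maillard (2025) and Boone (2025) develop this view for communicating Markov decision processes, where one must also pay to reach informative states. Their benchmark is the optimal long-run reward, so their theorems concern a different regret. Following an estimated optimization problem until a statistical check permits exploitation is a design used by Combes et al. (2017). Bounded regret in structured bandits is studied by Lattimore & Munos (2014) and Jun & Zhang (2020).

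### 1.1 Contributions

1. For unknown durations, we prove lower and upper bounds with the same coefficient of $\log T$ on every instance. The upper bound does not use $D$.
2. We characterize the instances that admit bounded regret, and we compute the coefficient explicitly for equal durations and for long durations.
3. We give a variant that solves no linear program. It has bounded regret on the same instances and is optimal for equal durations.
4. We also obtain the optimal coefficient for known durations. This leads to corrections of the bounds stated by Zhu & Liu (2025).

### 1.2 Problem Formulation

An instance $(p,l)$ has $M\ge2$ arms, with distinct success rates $p_k\in(0,1)$ and integer durations $l_k\ge0$. In the analysis we label the arms so that $p_1>\dots>p_M$, and we put $p_{M+1}=0$. The agent does not know this order.

The *age* $x_k$ of arm $k$ is the current time minus the time of its last success. It is $\infty$ before the first success. The arm is *active* if $x_k>l_k$. In each round the agent pulls one arm $a(t)$ and sees only the reward. An active arm $k$ gives an independent Bernoulli$(p_k)$ reward, and an inactive arm gives $0$.

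The *state* $s$ has $s_k=x_k$ if arm $k$ is inactive and $s_k=\infty$ otherwise. Its finite entries are distinct, and the set $\mathcal S$ of all such vectors is finite. Write $o=(\infty,\dots,\infty)$. Let $e(s)$ be the best active arm. If no arm is active, we call $s$ *idle* and set $e(s)=M+1$. The regret is

$$R(T)=\mathbf E\sum_{t=1}^T\Delta(s(t),a(t)),\qquad \Delta(s,k)=p_{e(s)}-p_k\mathbf 1(s_k=\infty).$$

This is the regret analysed by Zhu & Liu (2025), with idle rounds costing nothing. A policy is *consistent* if $R(T)=o(T^\alpha)$ for every $\alpha>0$ and every instance. We write $K(p,q)$ for the Bernoulli Kullback–Leibler divergence, so $K(0,q)=-\log(1-q)$. Constants, including those in $O(\cdot)$, may depend on the instance.

### 1.3 Technical Challenges

**Deciding What Must Be Learned:** A duration matters only at ages where the arm, if active, would change the optimal decision. These ages depend on all the better arms.

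**Deciding Where To Learn It:** The cost of a pull depends on the state. It may be worthwhile to put good arms into cool-down first, so that exploration becomes cheap.

**Stopping Exploration:** Bounded regret rules out any forced exploration schedule that continues forever. The agent must still recover from overestimated durations, with no prior bound on them.

## 2 Algorithms

### 2.1 Unknown Cool-Down Duration

**Estimates.** Let $U_k$ be one less than the smallest finite age at which arm $k$ has succeeded, with $U_k=\infty$ initially. Then $U_k\ge l_k$, and $U_k$ never increases. An arm is *safe* if $x_k=\infty$ or $x_k>U_k$. Safe arms are active.

Let $N_k$ count the pulls of $k$ made while it was safe, and let $\hat p_k$ be their mean reward. Let $F_k(x)$ count the past pulls of $k$ at ages in $[x,U_k]$. By the definition of $U_k$, all of these pulls failed. In phase $n$ we use

$$\beta_n=n^2+n,\qquad I_k=\{q\in[0,1]:N_kK(\hat p_k,q)\le\beta_n+2\log N_k\}.$$

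These are confidence intervals of the type used by Garivier & Cappé (2011).

**Decision Making.** The *leader* is the safe arm with the largest $\hat p_k$, if a safe arm exists. A round is *certified* if every arm $k$ other than the leader meets one of two conditions.

- *Rate condition:* there is a leader $i$, and $\max I_k<\min I_i$.
- *Cool-down condition:* $k$ is not safe, and $F_k(x_k)K(0,\min I_k)\ge\beta_n+2\log U_k$.

**Sweeps.** In a *sweep*, the agent takes each arm in turn and pulls it until it has succeeded twice. It then pulls one fixed arm until all arms are safe. Every sweep ends in state $o$.

---

**Algorithm 1:** Unknown Cool-Down Durations

Do one sweep. Then, for phases $n=1,2,\dots$:

1. **Exploitation.** Repeat the following until $\lceil e^{n^2}\rceil$ certified rounds have been played in this phase. Check the current round. If it is certified, pull the leader, or a uniformly random arm if there is no leader. Otherwise do a sweep.
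2. **Estimation.** Choose distinct $\tilde p_k\in(0,1)$ with $|\tilde p_k-\hat p_k|\le1/N_k$. Estimate the set of paid arms (Section 3.3).
3. **Exploration.** If this set is nonempty, do a sweep, then a batch (Section 3.3) stopped after at most $n^2$ rounds, then another sweep.

---

### 2.2 Known Cool-Down Duration

If $l$ is known, we set $U=l$ from the start and let every unsafe arm meet the cool-down condition automatically. Only the unimportant arms, defined next, are treated as paid.

## 3 Additional Concepts

### 3.1 Important Arms and Paid Arms

The *greedy rule* pulls $e(s)$, or a uniformly random arm if $s$ is idle. Let $\mathcal G$ be the set of states it reaches from $o$ with positive probability. A *greedy pair* is a pair $(s,k)$ with $s\in\mathcal G$ and $\Delta(s,k)=0$. Put

$$m=\min\Big\{M,\ \max_{s\in\mathcal G}e(s)\Big\}.$$

Arms $1,\dots,m$ are *important*. Under the greedy rule an arm can become inactive only after being the best active arm. Hence each important arm equals $e(s)$ for some $s\in\mathcal G$, and all other arms are active throughout $\mathcal G$.

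For $k\le m$, define the critical age

$$d_k=\max\{s_k:s\in\mathcal G,\ e(s)>k\}\le l_k,$$

with $\max\emptyset=0$. If $d_k\ge1$, put $e_k=\max\{e(s):s\in\mathcal G,\ s_k=d_k\}$, so that $e_k>k$. For $k>m$, put $d_k=\infty$ and $e_k=m$. The set of *paid* arms is

$$\mathcal P=\{k:d_k\ge1,\ e_k\le M\}.$$

Thus an important arm is unpaid if it has no critical age, or if it can reach that age in an idle state of $\mathcal G$. For each paid arm we define a *test*, a requirement $b_k$ and a price $\Delta_k$.

| Paid arm | A test is a pull of $k$ | $b_k$ | $\Delta_k$ |
|---|---|---|---|
| $k\le m$ | at an age in $[d_k,l_k]$ | $1/K(0,p_k)$ | $p_{e_k}$ |
| $k>m$ | while it is active | $1/K(p_k,p_m)$ | $p_m-p_k$ |

A *witness* of a paid arm $k$ is a state with $s_k=d_k$ and $e(s)=e_k$. The set $\mathcal G$ contains a witness. Pulling $k$ at a witness is a test and costs $\Delta_k$. By construction, no greedy pair is a test of a paid arm.

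### 3.2 The Cost of Exploration

A *plan* is a map $\pi:\mathcal S\to\{1,\dots,M\}$. A *run* of $\pi$ starts at $o$ and follows $\pi$ until the first return to $o$. Let $c_\pi$ be the expected regret of a run, and let $y_{\pi,k}$ be its expected number of tests of $k$. Define

$$C=\min\Big\{\sum_\pi w_\pi c_\pi:\ w\ge0,\ \ \sum_\pi w_\pi y_{\pi,k}\ge b_k\ \text{ for all }k\in\mathcal P\Big\},\qquad \bar C=\sum_{k\in\mathcal P}b_k\Delta_k. \tag{1}$$

Let $C_0$ be the value of the same program with only the constraints for $k>m$.

### 3.3 Batches

In Step 2 the agent ranks the arms by $\tilde p$. It estimates $m$, $d_k$, $e_k$ and $\mathcal P$ by the formulas of Section 3.1, taking the maxima over the certified rounds of the current phase. In these formulas, ages replace $s_k$, and the rank of the leader replaces $e(s)$ ($M+1$ if there is no leader). It computes $\tilde b_k$ from $\tilde p$ and the estimate of $m$.

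During a batch the agent acts as if the instance were $(\tilde p,U)$, with $U$ frozen at the start of the batch. There are two versions.

- **Optimal batch.** Take a solution $\tilde w$ of (1) for $(\tilde p,U)$ that gives no weight to plans of zero cost. Run each plan $\lceil2n\tilde w_\pi\rceil$ times.
- **Direct batch.** For each estimated paid arm $k$, repeat the following $\lceil2n\tilde b_k\rceil$ times: follow the greedy rule until an estimated witness of $k$ appears, then pull $k$.

## 4 Theoretical Results and Comparisons

### 4.1 Unknown Cool-Down Durations

**Theorem 1** (Lower Bound). *Every consistent policy satisfies*

$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge C.$$

*This also holds if the policy is given a bound $D\ge\max_kl_k$ and is consistent only on instances obeying that bound.*

**Theorem 2** (Upper Bound). *On every instance, Algorithm 1 with optimal batches satisfies*

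$$R(T)\le C\log T+O\big(\sqrt{\log T}\big).$$

*With direct batches, the same bound holds with $\bar C$ in place of $C$. The coefficients satisfy*

$$C\le\bar C\le\sum_{j>m}\frac{p_m-p_j}{K(p_j,p_m)}+\sum_{k<m}\frac{p_{k+1}}{-\log(1-p_k)}. \tag{2}$$

*Moreover, $C=0$ if and only if $\mathcal P=\emptyset$. In that case both versions have $\sup_TR(T)<\infty$.*

**Proposition 1** (Explicit Values). *(i) If all durations equal $\ell<M$, then*

$$C=\bar C=\sum_{k\le\ell}\frac{p_{\ell+1}}{-\log(1-p_k)}+\sum_{j>\ell+1}\frac{p_{\ell+1}-p_j}{K(p_j,p_{\ell+1})}.$$

*(ii) If all durations equal $\ell\ge M$, or if $l_k\ge2M-2$ for all $k$, then $C=0$.*

For $\ell=0$, this is the constant of Lai & Robbins (1985). In general, the second sum in (i) is the constant for bandits with $\ell+1$ simultaneous plays (Anantharam et al., 1987).

**Remark 1** (Comparison with the previous upper bound). The coefficient in Theorem 4 of Zhu & Liu (2025) is a minimum of two expressions, each at least

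$$\sum_{j=2}^M\sum_{i<j}\frac{p_i-p_{i+1}}{K(p_j,p_{\min(i,r)})}+\sum_{j=2}^M\frac{p_j}{-\log(1-p_j)}, \tag{3}$$

where $r$ is their number of important arms. For $r=m$, the terms with $i\ge m$ telescope to the first sum in (2). The terms with $i<m$ are absent from (2), and the last sum in (3) strictly exceeds the last sum in (2). So both of our versions have a strictly smaller coefficient.

The ratio can be arbitrarily large, because (3) diverges as two important rates approach each other and (2) does not. In Proposition 1(ii), logarithmic regret is replaced by bounded regret.

**Remark 2** (The number of important arms). Zhu & Liu take $r$ from the greedy schedule in which every pull starts a cool-down. This can give $r<m$, and their bounds then need correction.

Let $l=(3,1,3,0,0)$. That schedule repeats $1,2,3,2$, so $r=3$. But the greedy sequence $1,2,2,3,1,2$, with only the second pull failing, leaves arms $1,2,3$ inactive. Hence $m=4$. Arm 4 is always active, so

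$$C\ge C_0\ge\frac{p_4-p_5}{K(p_5,p_4)}.$$

This diverges as $p_5\uparrow p_4$, while the coefficients in their Theorems 2 and 4 stay bounded. By our Theorems 1 and 3, those statements cannot hold in general with their $r$. This is why Remark 1 uses $r=m$.

**Sketched proof of Theorem 2:** Certified rounds contribute bounded total regret. They also give exponentially many samples of the important arms and of the critical ages of unpaid arms. The batch of phase $n$ adds about $2nb_k$ tests of each paid arm, at expected cost at most $2nC+O(1)$. After $n$ phases, the expected shortfall from the required $b_kn^2$ tests is $O(n)$, and $O(n)$ sweeps make it up. The first $T$ rounds involve about $\sqrt{\log T}$ phases. Complete proofs are in Appendix A.

### 4.2 Known Cool-Down Durations

**Theorem 3.** *Suppose $l$ is known. Every policy that is consistent over the unknown rates has $\liminf R(T)/\log T\ge C_0$. The algorithm of Section 2.2 with optimal batches has $R(T)\le C_0\log T+O(\sqrt{\log T})$, and its regret is bounded if $m=M$. Moreover,*

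$$0\le C-C_0\le\sum_{k<m}\frac{p_{k+1}}{-\log(1-p_k)}\le m-1.$$

**Remark 3** (Comparison with the previous lower bound). Theorem 1 of Zhu & Liu (2025) states a positive logarithmic lower bound on every instance with known durations. For $M=2$ and $l=(1,0)$ we have $m=M$, so bounded regret is achievable. Their statement omits the samples of arm 2 that come free while arm 1 cools down.

## 5 Further Discussions

### 5.1 Direct Testing Can Be Far From Optimal

Let $l=(1,2,3,0)$ and $p=(\frac12+2\theta,\frac12+\theta,\frac12,\theta)$, with $0<\theta\le\frac18$. Arms $1,2,3$ are all inactive only after consecutive successes of $3,2,1$. The greedy rule never does this, because it pulls arm 2 only just after a success of arm 1. It does reach arm 3, after successes of $1,2,1$. So $m=3$ and $\mathcal P=\{1,2,4\}$, and

$$\bar C\ge\frac{1/2-\theta}{K(\theta,1/2)}\to\frac1{2\log2}\qquad(\theta\to0).$$

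For $k\in\mathcal P$, consider the plan that pulls 3 at $o$, pulls 2 at $(\infty,\infty,1,\infty)$, pulls $k$ at $(1,2,3,\infty)$, and is greedy elsewhere. Each round costs at most $2\theta$. A run tests $k$ with probability at least $1/8$, and its expected length is bounded uniformly in $\theta$. Therefore $C$ is at most an absolute constant times $\theta$, and $\bar C/C\to\infty$.

### 5.2 Computation

The optimal batch works on a state space that can be exponential in $M$, and we make no efficiency claim for it. The direct version never enumerates states. Besides the estimates of Section 2.1, it stores only the largest age seen for each pair of arm and leader. Its work per round is polynomial in $M$ and $\max_kU_k$, counting an endpoint of $I_k$ as one operation. The constants in our remainder terms can be large, and we have not evaluated either version numerically.

## 6 Conclusion

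The program (1) gives the optimal logarithmic regret for bandits with unknown cool-down periods. Bounded regret is possible exactly when no arm is paid. It remains open whether $C$ can be attained in polynomial time on every instance, and whether the remainder $O(\sqrt{\log T})$ can be reduced.

## A Regret Analysis

### A.1 Preliminaries

We use the inequalities of Pinsker and Azuma–Hoeffding, and Doob's $L^2$ inequality for forward and backward martingales. We also use Chernoff's bound: the mean $\hat p$ of $N$ independent Bernoulli$(p)$ variables satisfies $\mathbf P(NK(\hat p,p)>z)\le2e^{-z}$. Put

$$L=\max\{1,l_1,\dots,l_M\},\qquad \delta=\tfrac13\min\{1-p_1,\ p_1-p_2,\dots,\ p_M-p_{M+1}\}.$$

**Lemma 1.** *The time until the next visit to $o$ has a geometric tail, uniformly over policies and starting states. There are $H\in\mathbb N$ and $\rho>0$ such that, from any state, the greedy rule plays any given greedy pair within $H$ rounds with probability at least $\rho$.*

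*Proof.* Under any policy, the next $L$ rewards are all zero with conditional probability at least $(1-p_1)^L$. The state is then $o$. From $o$, each of the finitely many greedy pairs is reached along a finite greedy path of positive probability. ∎

**Lemma 2.** *(a) The program (1) is feasible, and (2) holds. Also $C=0$ if and only if $\mathcal P=\emptyset$.*

*(b) Let $\epsilon=\|q-p\|_\infty\le\delta$. Let $\tilde w$ solve (1) for $(q,l)$, with no weight on plans of zero cost. Then, uniformly in $q$ and $\tilde w$,*

$$\sum_\pi\tilde w_\pi c_\pi\le C+O(\epsilon),\qquad \sum_\pi\tilde w_\pi y_{\pi,k}\ge b_k-O(\epsilon)\ \ (k\in\mathcal P),\qquad \sum_\pi\tilde w_\pi=O(1).$$

*Proof.* (a) For $k\in\mathcal P$, let $\pi_k$ pull $k$ at one witness in $\mathcal G$ and be greedy elsewhere. The expected number $z_k$ of visits to this witness in a run is positive. We have $c_{\pi_k}=z_k\Delta_k$ and $y_{\pi_k,k}\ge z_k$. The weights $b_k/z_k$ are therefore feasible and cost $\bar C$. A paid important arm has $k<e_k\le m$, so $\Delta_k\le p_{k+1}$. This gives (2).

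A run of a plan with $c_\pi=0$ uses only greedy pairs, so it tests no paid arm. Such plans can be discarded. The remaining costs are positive and finite in number, so $C>0$ whenever $\mathcal P\ne\emptyset$. If $\mathcal P=\emptyset$, take $w=0$.

(b) On the box $\|q-p\|_\infty\le\delta$, the order of the arms is fixed. So are $\mathcal P$, the tests, and the transitions of positive probability. Each of $c_\pi$, $y_{\pi,k}$ and $b_k$ is therefore either identically zero or everywhere positive on the box.

Each is also smooth in $q$. For the first two, this is because they solve first-step linear systems, which are nonsingular by Lemma 1. So each positive quantity changes by a factor $e^{O(\epsilon)}$ between $p$ and $q$.

Rescaling an optimal solution for $p$ shows that the value for $q$ is at most $e^{O(\epsilon)}C$. The first two claims follow. The third follows from the first, since the positive costs are bounded below. ∎

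### A.2 Lower Bound

*Proof of Theorem 1.* Assume $\mathcal P\ne\emptyset$. Let $Q_k$ count the tests of $k$ in the first $T$ rounds.

**Part 1: witnesses are frequent.** Fix $k\in\mathcal P$ and a witness $s\in\mathcal G$. Let $\Omega_T$ be the event that the pair $(s,e_k)$ is played at least $\rho T/(4H)$ times by round $T$. States are computed from the history using the original durations $l$.

Until its first round with $\Delta>0$, any policy generates the same state process as the greedy rule, and pulls the same arms at non-idle states. By Lemma 1, each block of $H$ rounds therefore contains $(s,e_k)$ or a round with $\Delta>0$, with conditional probability at least $\rho$. With probability tending to one, there are at least $\rho T/(2H)$ such blocks. The expected number of rounds with $\Delta>0$ is $O(R(T))=o(T)$. Hence $\mathbf P(\Omega_T)\to1$.

**Part 2: tests are necessary.** We change arm $k$ only, and write $\mathbf P'$ for the new law of the history.

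- If $k\le m$, replace $l_k$ by $d_k-1$, and put $\gamma=K(0,p_k)$.
- If $k>m$, replace $p_k$ by some $q\in(p_m,1)$ distinct from the other rates, and put $\gamma=K(p_k,q)$.

The reward laws differ exactly at tests of $k$, so the divergence between the laws of the history is $\gamma\,\mathbf EQ_k$. In the new instance, arm $k$ is active and strictly better than $e_k$ in every round counted by $\Omega_T$. Consistency gives $\mathbf P'(\Omega_T)=o(T^{\alpha-1})$ for every $\alpha>0$. By data processing, as in Garivier et al. (2019),

$$\gamma\,\mathbf EQ_k\ge K\big(\mathbf P(\Omega_T),\mathbf P'(\Omega_T)\big)\ge\mathbf P(\Omega_T)\log\frac1{\mathbf P'(\Omega_T)}-\log2 .$$

Let $T\to\infty$, then $\alpha\downarrow0$, and in the second case $q\downarrow p_m$. This gives

$$\liminf_{T\to\infty}\mathbf EQ_k/\log T\ge b_k. \tag{4}$$

Neither change increases a duration, so both respect a given bound $D$.

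**Part 3: the cost of tests.** By linear programming duality, there are $\lambda_k\ge0$ with $\sum_{k\in\mathcal P}\lambda_kb_k=C$ and $\sum_{k\in\mathcal P}\lambda_ky_{\pi,k}\le c_\pi$ for every plan. Let $g(s,a)=\Delta(s,a)-\lambda_a$ if $(s,a)$ is a test of a paid arm, and $g(s,a)=\Delta(s,a)$ otherwise. With $P$ the transition kernel, consider the operator

$$(\Phi h)(s)=\min_a\Big\{g(s,a)+\sum_{s'\ne o}P(s'\mid s,a)h(s')\Big\}.$$

By the proof of Lemma 1, $\Phi^L$ is a contraction in the supremum norm. So $\Phi$ has a fixed point $h$. The minimizing actions form a plan $\pi$, and iterating the fixed point equation gives $h(o)=c_\pi-\sum_k\lambda_ky_{\pi,k}\ge0$.

Let $\bar h$ equal $h$ away from $o$, with $\bar h(o)=0$. For all $s$ and $a$,

$$g(s,a)\ge\bar h(s)-\sum_{s'}P(s'\mid s,a)\bar h(s').$$

Summing along the trajectory and taking expectations yields

$$R(T)\ge\sum_{k\in\mathcal P}\lambda_k\mathbf EQ_k-\|\bar h\|_\infty .$$

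Together with (4), this proves the theorem. ∎

### A.3 Upper Bound

#### A.3.1 Basic Properties

Whether a pull is safe is known before it is made. We may therefore read the rewards of safe pulls of $k$ from an infinite i.i.d. Bernoulli$(p_k)$ sequence. Let $\hat p_{k,N}$ be the mean of its first $N$ entries. Let $\Sigma_n$ be the number of sweeps up to the end of phase $n$.

Let $J_0$ be one plus the number of sweeps that end with $U\ne l$. In each sweep, arm $k$ is pulled at ages $1,\dots,l_k+1$ after its first success. The last of these pulls succeeds with conditional probability $p_k$, and then $U_k=l_k$. Hence $\mathbf P(J_0>j)\le M(1-p_M)^j$.

Let $J\ge J_0$ be the least integer such that $|\hat p_{k,N}-p_k|\le N^{-1/4}$ for all $k$ and all $N\ge J$. By Hoeffding's inequality, all moments of $J$ are finite.

Once $J$ sweeps are complete, $U=l$. Every later sweep contains a safe pull of each arm, and a pull of each arm $k$ at each age $1,\dots,l_k$. In particular, it tests every paid arm.

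If $N_k\ge J$, Pinsker's inequality shows that in phase $n$,

$$\max_{q\in I_k}|q-p_k|\le r_n(N_k),\qquad r_n(N)=N^{-1/4}+\sqrt{\frac{\beta_n+2\log N}{2N}}. \tag{5}$$

Fix an integer $A\ge1$ such that, for all $n\ge1$ and $N\ge An^2$,

$$r_n(N)\le\delta,\qquad NK(0,p_M-\delta)\ge\beta_n+2\log L. \tag{6}$$

**Lemma 3.** *(a) Once $2J+An^2$ sweeps are complete, every check in phases up to $n$ passes. Hence $\Sigma_n\le2J+An^2+2n$.*

*(b) The expected number of rounds spent in sweeps up to the end of phase $n$ is $O(1+\mathbf E\Sigma_n)$.*

*Proof.* (a) At that point $U=l$, $N_k\ge J+An^2$, and $F_k(x)\ge An^2$ for $1\le x\le l_k$. By (5) and (6), the intervals are disjoint and correctly ordered. Every inactive arm meets the cool-down condition. Every active arm other than the leader meets the rate condition. Step 3 adds at most two sweeps per phase.

(b) The first part of a sweep lasts at most $2\sum_kl_k$ rounds plus $2M$ geometric waiting times. Let $\bar U$ be $\max_kU_k$ after the first part of the first sweep. It is at most the length of that part, so all its moments are finite.

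In the second part of a sweep, all arms except the fixed one are safe after $\bar U$ rounds. From then on the fixed arm is pulled only while it is unsafe. Each success lowers its $U_k$, and within any $\bar U$ pulls it either succeeds or becomes safe. So the second part lasts at most $(\bar U+1)^2$ rounds.

Sweep lengths thus have uniformly bounded second moments. By Cauchy–Schwarz, the sweeps that start with $U\ne l$ have expected total length $O\big(\sum_j\mathbf P(J\ge j)^{1/2}\big)=O(1)$. A sweep that starts with $U=l$ has conditional expected length $O(1)$, by the same argument with $L$ in place of $\bar U$. Summing over these sweeps proves (b). ∎

#### A.3.2 Certified Rounds

Call a certified round *correct* if its leader is $e(s)$, or if it has no leader and $s$ is idle. In a correct round the algorithm follows the greedy rule.

**Lemma 4.** *There are events $\mathcal E_1\subseteq\mathcal E_2\subseteq\cdots$ with $\mathbf P(\mathcal E_n^c)\le5Me^{-\beta_n}$ such that, on $\mathcal E_n$, the following holds throughout phase $n$. Each $I_k$ contains $p_k$, no active arm meets the cool-down condition, and every certified round is correct.*

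*Proof.* Let $\mathcal E_n$ be the event that both of the following hold.

1. $NK(\hat p_{k,N},p_k)\le\beta_n+2\log N$ for all $k$ and $N$.
2. There are no $k$ and integer $u>l_k$ for which the first $\lceil(\beta_n+2\log u)/K(0,p_k)\rceil$ pulls of $k$ at ages in $(l_k,u]$ take place and all fail.

These events increase with $n$. A pair $(k,N)$ violates the first requirement with probability at most $2e^{-\beta_n}/N^2$. A pair $(k,u)$ violates the second with probability at most $e^{-\beta_n}/u^2$, because the pulls involved are active. A union bound gives the probability estimate.

The first requirement gives $p_k\in I_k$. An active arm meeting the cool-down condition would have $l_k<x_k\le U_k$, and would violate the second requirement with $u=U_k$. So in a certified round, every arm other than the leader is inactive or worse than the leader. The leader is safe, hence active. ∎

Write $\epsilon_n=\|\tilde p-p\|_\infty$ for the error in Step 2 of phase $n$.

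**Lemma 5.** *There are a constant $\kappa>0$ and a random integer $n_1\ge J$, with all moments finite, such that the following holds for every $n\ge n_1$.*

*(a) Every check in phase $n$ is made at a state of $\mathcal G$.*

*(b) We have $n^{-2}\le\delta$. Throughout phase $n$, $I_k\subseteq[p_k-n^{-2},p_k+n^{-2}]$ for $k\le m$, and $F_k(d_k)\ge An^2$ for every unpaid $k$ with $d_k\ge1$.*

*(c) At Step 2, $N_k\ge\kappa n^2$ for all $k$, $\epsilon_n\le\delta$, and the estimates of $m,d_k,e_k,\mathcal P$ are exact.*

*Proof.* Split the certified rounds of phase $i$ into consecutive blocks of $H$, discarding any remainder. Given a greedy pair, *mark* a block if it plays that pair, is interrupted by a sweep, or contains an incorrect round.

Until one of the last two events happens, the algorithm follows the greedy rule. So each block is marked with conditional probability at least $\rho$, by Lemma 1. Let $\mathcal B_i$ be the event that, for every greedy pair, at least a fraction $\rho/2$ of the blocks are marked. Azuma–Hoeffding gives $\mathbf P(\mathcal B_i^c)=O(e^{-i})$.

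Let $n_0$ be the least $n$ such that $\mathcal E_i\cap\mathcal B_i$ holds for all $i\ge n$. It has an exponential tail. Put $n_1=n_0+J+A_1$, where $A_1$ is a sufficiently large constant.

Consider a phase $i\ge n_1-1$. It has no incorrect rounds. Since $J\le i$, Lemma 3(a) shows that only $O(i^2)$ of its blocks are interrupted. Therefore

$$\text{each greedy pair is played in at least }\rho e^{i^2}/(4H)\text{ certified rounds of phase }i. \tag{7}$$

(a) By (7), phase $n_1-1$ has a certified round at $o$. Each later check directly follows either a sweep or a correct round. Sweeps end at $o$, and correct rounds do not leave $\mathcal G$.

(b) Apply (7) to phase $n-1$. Each important arm was pulled as leader, hence safely, at least $\rho e^{(n-1)^2}/(4H)$ times. Each unpaid arm with $d_k\ge1$ was pulled at age $d_k$ in an idle state at least that often. For large $A_1$, the claims follow from (5).

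(c) Phase $n$ has a certified round at $o$. By Lemma 4, its leader is arm 1 and all other arms meet the rate condition. At that time $p_1\notin I_k$ for $k\ge2$, and $p_2\notin I_1$. The functions $K(\cdot,p_1)$ and $K(\cdot,p_2)$ are bounded on $[0,1]$, so $N_k\ge\kappa n^2$ for all $k$.

For large $A_1$, this gives $N_k\ge J$ and $\epsilon_n\le\max_k(N_k^{-1/4}+N_k^{-1})\le\delta$. Thus $\tilde p$ ranks the arms correctly. All certified rounds of the phase are correct, and by (a) and (7) their set of states is exactly $\mathcal G$. Hence the estimates are exact. ∎

#### A.3.3 Sampling Times in Batches

Assume in this subsection that $\mathcal P\ne\emptyset$. Put $\Gamma=C$ for optimal batches and $\Gamma=\bar C$ for direct batches.

Call phase $n$ *accurate* if it starts a batch and, at that moment, $U=l$, $\epsilon_n\le\delta$, and the estimates of $m,d_k,e_k,\mathcal P$ are exact. In an accurate phase, let $Y_{n,k}$ count the tests of $k$ in the batch. For direct batches, count only the prescribed pulls at witnesses. In other phases, set $Y_{n,k}=0$. Define the shortfall

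$$X_n=\max_{k\in\mathcal P}\ \max_{i\le n}\Big(b_ki^2-\sum_{j<i}Y_{j,k}\Big)^+.$$

**Lemma 6.** *The batch of phase $n$ has expected regret at most $2n\Gamma+O(1)$, and $\mathbf EX_n=O(n)$.*

*Proof.* Every phase from $n_1$ on executes Step 3, and so contains sweeps. Hence every phase $n\ge n_1+J$ is accurate, and

$$\mathbf P(\text{phase }n\text{ is not accurate})=O(n^{-2}). \tag{8}$$

Sample means form a backward martingale, so Doob's inequality gives $\mathbf E\sup_{N\ge\kappa n^2}|\hat p_{k,N}-p_k|=O(1/n)$. Using Lemma 5(c) and $\mathbf P(n_1>n)=O(1/n)$, we obtain

$$\mathbf E\epsilon_n=O(1/n). \tag{9}$$

Let $\mathcal F_n$ be the history at the start of the batch of phase $n$, or at the end of the phase if it has no batch. Condition on $\mathcal F_n$ in an accurate phase, and first ignore the limit of $n^2$ rounds. The batch then has three properties.

- Its expected regret is at most $2n\Gamma+O(1+n\epsilon_n)$.
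- Its count of tests of $k$ has mean at least $2nb_k-O(n\epsilon_n)$ and variance $O(n)$.
- Its length $\tau$ has fourth moment $O(n^4)$.

For the optimal batch, these follow from Lemmas 1 and 2(b), since it consists of $O(n)$ independent runs. For the direct batch, the count is deterministic and $\tilde b_k=b_k+O(\epsilon_n)$. Each prescribed pull costs $\Delta_k$, the other rounds cost nothing, and the waits for witnesses have uniformly geometric tails by Lemma 1.

Stopping after $n^2$ rounds cannot increase the regret. It removes at most $(\tau-n^2)^+\le\tau^2/n^2$ tests, and this quantity has second moment $O(1)$. An inaccurate batch costs at most $n^2$. With (8) and (9), this proves the regret claim.

Put $\mu_{n,k}=\mathbf E(Y_{n,k}\mid\mathcal F_n)$. The same estimates give

$$\mathbf E(2nb_k-\mu_{n,k})^+=O(1),\qquad \mathbf E(Y_{n,k}-\mu_{n,k})^2=O(n).$$

Since $\sum_{j<i}2j=i^2-i$,

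$$X_n\le\sum_{k\in\mathcal P}\Big(b_kn+\sum_{j<n}(2jb_k-\mu_{j,k})^++\max_{i\le n}\Big|\sum_{j<i}(Y_{j,k}-\mu_{j,k})\Big|\Big).$$

The last sum is a martingale with second moment $O(n^2)$. Doob's inequality gives $\mathbf EX_n=O(n)$. ∎

#### A.3.4 Number of Sweeps

**Lemma 7.** *If $\mathcal P=\emptyset$, then $\sup_n\mathbf E\Sigma_n<\infty$. Otherwise $\mathbf E\Sigma_n=O(n)$.*

*Proof.* Consider a check in a phase $i\ge n_1$, made after at least $J$ sweeps. Then $U=l$, and the state $s$ is in $\mathcal G$. We claim that the check passes if every paid arm $k$ satisfies

$$\begin{cases}F_k(d_k)K(0,p_k-i^{-2})\ge\beta_i+2\log L&\text{if }k\le m,\\ \max I_k<p_m-i^{-2}&\text{if }k>m.\end{cases} \tag{10}$$

Indeed, by (10) and Lemma 5(b), the interval of each important arm lies above the intervals of all worse arms. If $s$ is not idle, then $e(s)\le m$ is the leader, and all arms $k>e(s)$ meet the rate condition. Every arm $k<e(s)$ is important and has $x_k\le d_k$, so $F_k(x_k)\ge F_k(d_k)$. It meets the cool-down condition by (10) if it is paid, and by Lemma 5(b) and (6) if it is unpaid.

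If $\mathcal P=\emptyset$, then (10) is vacuous, and Step 3 is skipped from phase $n_1$ on. Lemma 3(a) covers the earlier phases. So $\Sigma_n\le2J+An_1^2+2n_1$ for all $n$, which proves the first claim.

Now let $\mathcal P\ne\emptyset$ and fix $n$. Put

$$V_n=\max_k\max_{N\le An^2}N|\hat p_{k,N}-p_k|,\qquad W=B(V_n+n),$$

where $B\ge1/\delta$ is a large constant. Doob's inequality gives $\mathbf EV_n=O(n)$.

Suppose that $n_1\le i\le n$ and that at least $J+X_n+W$ sweeps are complete. Accurate batches have supplied at least $b_ki^2-X_n$ tests of each paid arm $k$. Sweeps after the $J$-th have supplied at least $X_n+W$ more. All these tests were made with $U=l$. Hence $F_k(d_k)\ge b_ki^2+W$ for paid $k\le m$, and $N_k\ge b_ki^2+W$ for $k>m$.

Put $\gamma_k=K(0,p_k-i^{-2})$ for $k\le m$, and $\gamma_k=K(p_k,p_m-i^{-2})$ for $k>m$. Smoothness gives $\gamma_k\ge1/b_k-O(i^{-2})$, and Pinsker's inequality gives $\gamma_k\ge2\delta^2$. Thus

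$$(b_ki^2+W)\gamma_k\ge i^2-O(1)+2\delta^2W, \tag{11}$$

with an implied constant independent of $B$. For large $B$, this proves (10) for paid $k\le m$.

Let $k>m$ and $q=p_m-i^{-2}$. If $N_k\ge An^2$, then (5) and (6) give $\max I_k\le p_k+\delta<q$. Otherwise $|\hat p_k-p_k|\le V_n/N_k\le1/B\le\delta$, so $\hat p_k<q$. The function $K(\cdot,q)$ is Lipschitz on $[p_k-\delta,p_k+\delta]$, uniformly in $i$. So (11) gives, for large $B$,

$$N_kK(\hat p_k,q)\ge i^2-O(1+V_n)+2\delta^2B(V_n+n)>\beta_i+2\log(An^2).$$

Hence $\max I_k<q$ in this case too, and (10) holds.

Using Lemma 3(a) for the phases before $n_1$, we conclude that

$$\Sigma_n\le2J+An_1^2+X_n+W+2n+1.$$

By Lemma 6, the right side has expectation $O(n)$. ∎

*Proof of Theorem 2.* Lemma 2(a) gives (2) and the characterization of $C=0$. By Lemma 4, the total expected regret of certified rounds is at most

$$\sum_{n\ge1}\lceil e^{n^2}\rceil\cdot5Me^{-n^2-n}<\infty.$$

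Suppose $\mathcal P=\emptyset$. Sweeps have bounded expected total length, by Lemmas 3(b) and 7. Batches occur only before phase $n_1$, so they occupy at most $n_1^3$ rounds. Hence $R(T)$ is bounded.

Suppose $\mathcal P\ne\emptyset$, and let $n=\lceil\sqrt{\log T}\rceil$ with $T\ge2$. Phase $n$ alone has at least $T$ rounds, so it suffices to bound the regret up to its end. Sweeps contribute $O(n)$ by Lemmas 3(b) and 7. By Lemma 6,

$$R(T)\le\sum_{i\le n}\big(2i\Gamma+O(1)\big)+O(n)=\Gamma\log T+O\big(\sqrt{\log T}\big).\qquad∎$$

### A.4 Known Cool-Down Duration

*Proof of Theorem 3.* Replace $\mathcal P$ by $\{m+1,\dots,M\}$ throughout. The proof of Theorem 1 then changes only success rates, and it gives the lower bound $C_0$.

In the upper bound, $U=l$ always, and the cool-down condition holds exactly for the inactive arms. The counts $F_k$ were used only to establish that condition. So Lemmas 2–7 and the proof of Theorem 2 apply with all statements about $F_k$ deleted.

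Dropping constraints gives $C_0\le C$. Conversely, take a solution of value $C_0$. For each paid important arm $k$, add the plan $\pi_k$ of Lemma 2(a) with weight $b_k/z_k$. The result is feasible for (1), and the added cost is at most $\sum_{k<m}p_{k+1}/K(0,p_k)$. Each term is at most one, because $K(0,p_k)\ge p_k$. ∎

### A.5 Explicit Values

*Proof of Proposition 1.* **Equal durations.** Let $r=\min(\ell,M)$ and $1\le k\le r$. The following greedy trajectory has positive probability.

- Arms $1,\dots,k-1$ succeed in rounds $1,\dots,k-1$.
- Arm $k$ fails in round $k$.
- Arms $k,\dots,r$ succeed in rounds $k+1,\dots,r+1$. Any remaining rounds up to $\ell+1$ are idle.
- Each arm $i<k$ becomes active in round $\ell+1+i$ and succeeds at once.

In round $\ell+k+1$, arms $1,\dots,r$ are inactive and arm $k$ has age $\ell$. Hence $d_k=\ell$ and $e_k\ge r+1$. If $\ell\ge M$, this shows that $\mathcal P=\emptyset$.

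If $\ell<M$, at most $\ell$ arms are inactive in any state, so $e(s)\le\ell+1$ on all of $\mathcal S$. Thus $m=\ell+1$, every arm except $\ell+1$ is paid, and $\bar C$ is the stated sum. Moreover, every test of $k$ costs at least $\Delta_k$. So $c_\pi\ge\sum_{k\in\mathcal P}\Delta_ky_{\pi,k}$ for every plan, and $C\ge\bar C$.

**Long durations.** Suppose all $l_i\ge2M-2$, and fix $k$. It suffices to find an idle state of $\mathcal G$ with $s_k=l_k$.

Put $u_i=i-k+l_i+1$ for $i<k$. Consider a queue that receives one job in each round $u_i$ and serves one job per round whenever it can. It is busy in exactly $k-1$ rounds. So it is empty in round $l_k+h$ for some $h\in\{0,\dots,k-1\}$. All jobs received by then were served earlier, which gives

$$\#\{i<k:\ l_k-j\le u_i-h\le l_k\}\le j\qquad\text{for all }j\ge0. \tag{12}$$

Start the greedy rule at $o$ in round $1-k-h$. Let each arm $i<k$ succeed in round $i-k-h$. Let arm $k$ fail $h$ times and succeed in round $0$. This is a greedy trajectory, since the ages of the arms $i<k$ are at most $2k-2\le l_i$ up to round $0$. Arm $i<k$ becomes active again in round $u_i-h$.

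Let all rewards in rounds $1,\dots,l_k-M$ be zero. In the window formed by the next $M-1$ rounds, let every active pull succeed. Arm $k$ stays inactive through round $l_k$, and so does every arm that succeeds in the window.

Suppose some arm is active in round $l_k$. Let $j\ge0$ be the number of consecutive non-idle rounds at the end of the window. The arms that succeed in these rounds, together with the active arm, are $j+1$ distinct arms other than $k$. So $j\le M-2$. Round $l_k-j-1$ therefore lies in the window and is idle.

It follows that all these $j+1$ arms became active during $[l_k-j,l_k]$, after a success before the window. Each is therefore an arm $i<k$ with $u_i-h\in[l_k-j,l_k]$, which contradicts (12). Hence round $l_k$ is idle, and $s_k=l_k$ in that round. ∎
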